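# Efficient Estimation of Waiting Times in Second-order Stochastic Differential Equations: Inertia Makes the Gain over Counting Unbounded

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how precisely the mean waiting time $\tau$ between two metastable states can be estimated from one continuously observed trajectory of a second-order stochastic differential equation. The potential is unknown within a fixed nonparametric neighborhood of a double well. The friction $\eta$ and the temperature $\varepsilon\to0$ are known.

If the expected number $n$ of transitions exceeds a power of $1/\varepsilon$, counting estimates $\log\tau$ with variance $1/n$. For fixed friction and potentials of Hölder smoothness $s>2$ in any dimension $d$, we prove the local minimax variance bound $\mathcal V(\kappa)/n$, where
$$\mathcal V(\kappa)=(1-\kappa^2)\Big(\frac12+\frac1\pi\arcsin\frac{1+\kappa^2}{2}\Big)$$
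and $\kappa$ is Kramers' transmission coefficient. A corrected count attains the bound when $s\ge d+1$, and otherwise for a polynomial range of $n$. The gain $1/\mathcal V$ exceeds $3/2$ and is unbounded as the friction decreases.

In dimension one, with $\eta\to0$ and $\eta\ge\varepsilon\log^2(1/\varepsilon)$, a record ending at its first transition already determines $\tau$ consistently. The minimax relative error is then of order $\sqrt\eta$, and two derivatives of the potential suffice.

## 1 Introduction

Second-order stochastic differential equations (SDEs) describe systems in which noise acts through the velocity. A basic example is the Langevin equation
$$dX_t=V_t\,dt,\qquad dV_t=-\big(\nabla U(X_t)+\eta V_t\big)dt+\sigma\,dW_t,\qquad \sigma^2=2\eta\varepsilon, \tag{1}$$
with position $X_t\in\mathbb R^d$, friction $\eta$ and temperature $\varepsilon$. When $U$ has two wells and $\varepsilon$ is small, the process switches rarely between two states. In molecular dynamics and paleoclimatology, such a model is often fitted to obtain one number: the mean waiting time $\tau$ before a switch.

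Pilipovic, Samson and Ditlevsen (2024) estimate this number from a Greenland ice core in two ways. They fit (1) with a quartic potential and apply Kramers' formula, and they average the observed occupancy times. The first method relies on the quartic form. The second amounts to counting transitions and ignores the rest of the path. We ask how much the rest of the path reveals about $\tau$ when no parametric form is imposed on $U$.

### Literature review

Parametric inference for second-order SDEs was developed by Gloter (2006), Samson and Thieullen (2012), Ditlevsen and Samson (2019) and Pilipovic et al. (2024), among others. Dexheimer and Strauch (2022) obtain nonparametric rates, and Kutoyants (2004) treats efficiency for ergodic scalar diffusions. In this ergodic theory, the model stays fixed while the record grows. Adams and Mukherjee (2024) study posterior concentration on metastable time scales.

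The asymptotics of $\tau$ for a known potential go back to Kramers (1940); see Hänggi, Talkner and Borkovec (1990). Lee, Ramil and Seo (2025) prove the Eyring–Kramers law for the mean transition time of (1). We need a version that is uniform in $U$. We derive it from the reactive flux identity (Chandler, 1978; E and Vanden-Eijnden, 2006) and claim no novelty for the formula.

Markov models and committors are known to improve estimates of rare-event statistics (Trendelkamp-Schroer and Noé, 2016; Mitchell and Rotskoff, 2024). The closest theoretical work that we know is by Cheng and Weare (2024). They prove large gains over direct Monte Carlo for finite chains when short trajectories can be started throughout the state space. That design is unavailable to someone who observes a single natural record. To our knowledge, no efficiency bound for $\tau$ has been published for (1).

### Approach

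We show that the error of the transition count is, to leading order, a stochastic integral accumulated near the saddle. Its integrand depends on the position, the velocity and the last well visited, whereas the unknown force depends only on the position. The part of the integrand that is orthogonal to functions of position can therefore be integrated against the observed acceleration and subtracted. What remains is the efficient influence function.

This construction combines martingale control variates (Henderson and Glynn, 2002) with the projection principle of semiparametric statistics. The projection is explicit, and it involves the ratio $(1+\kappa^2)/(1-\kappa^2)$ familiar from the finite-barrier corrections of Pollak and Talkner (1993).

At weak friction, every passage through an interval measures the potential difference across it with little noise. We use the unsuccessful attempts to measure the flank of the barrier, and the successful one to measure its top.

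### Main results

In all results, $\varepsilon$ and $\eta$ are known, the position is observed continuously, and $U$ lies in a fixed neighborhood of a double well.

1. For fixed friction, smoothness $s>2$ and $n\gg\varepsilon^{2-s}$ expected transitions, we prove the local minimax bound $\mathcal V(\kappa)/n$. It depends on the landscape and the dimension only through $\kappa$.
2. We construct an estimator attaining the bound for all such $n$ when $s\ge d+1$, and for a polynomial range of $n$ otherwise.
3. For $d=1$, $\eta\to0$ and $\eta\ge\varepsilon\log^2(1/\varepsilon)$, we prove that one transition suffices for consistency over a $C^2$ class. The optimal rate is $\sqrt\eta$.

### Outline

Section 2 defines the model and the estimators. Section 3 states the theorems, and Section 4 illustrates them. Section 5 collects the technical results. Sections 6 and 7 discuss the findings. Proofs are in the Appendix.

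### Notation

We write $\Lambda=\log(1/\varepsilon)$ and $H(x,v)=U(x)+|v|^2/2$. The generator of (1) is $\mathcal L$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

Limits are taken along sequences $\varepsilon\to0$, along which $U$ may vary in its class. Positive constants $c,C$ are uniform over the class and may change between lines. They depend on $\eta$ only in the setting where $\eta$ is fixed.

## 2 Problem setup

### 2.1 Assumptions

Fix a reference potential $U_0\in C^\infty(\mathbb R^d)$ with the following properties.

- **(A1)** $U_0\ge1$, and $x\cdot\nabla U_0(x)/|x|\to\infty$ as $|x|\to\infty$.
- **(A2)** $U_0$ has exactly three critical points, all nondegenerate: two minima and a saddle $x_*^0$ of index one. The set $\{U_0<U_0(x_*^0)\}$ has two components $\mathcal W_\pm$. Each contains one minimum and one descent direction of the saddle, and their closures meet only at $x_*^0$.

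The Kramers oscillator, with $U_0(x)=-ax^2/2+bx^4/4+\text{const}$ and $a,b>0$, is an example.

Let $\mathcal U_2(\rho)=\{U_0+f:\|f\|_{C^2}\le\rho\}$. For $s>2$, let $\mathcal U_s(\rho,L)$ be the subclass in which the derivatives of $f$ of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. The radius $\rho$ is sufficiently small but does not depend on $\varepsilon$. Thus $\tau$ varies by exponentially large factors within each class.

Each $U\in\mathcal U_2(\rho)$ has two minima $m_\pm$ and a saddle $x_*$. Put $U_*=U(x_*)$. Let $-\omega^2$ be the negative eigenvalue of $\nabla^2U(x_*)$, with unit eigenvector $e$ pointing toward $\mathcal W_+$. The transmission coefficient $\kappa\in(0,1)$ and a related constant $\varsigma>0$ are given by
$$\kappa=\sqrt{1+\frac{\eta^2}{4\omega^2}}-\frac{\eta}{2\omega},\qquad \varsigma^2=1-\kappa^2=\frac{\kappa\eta}{\omega}. \tag{2}$$

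### 2.2 Waiting time and observations

The solution of (1) is positive Harris recurrent with invariant law $\pi\propto e^{-H/\varepsilon}$ (Wu, 2001).

Fix a level strictly between the higher minimum and the saddle value of $U_0$. The *cores* $\mathcal C_\pm$ are the two components of the corresponding sublevel set of $U_0(x)+|v|^2/2$. The *state* $I_t\in\{-,+\}$ is the sign of the core visited last.

Let $A_t^\pm$ be the time spent in each state, and let $N_t$ count the changes from $-$ to $+$. The mean waiting time is the almost sure limit
$$\tau=\tau(U)=\lim_{t\to\infty}A_t^-/N_t .$$

Under $\mathbb P=\mathbb P_U$, the process is the stationary one conditioned on $I_0=-$. We observe $X$, and hence its derivative $V$, in one of two designs.

- **Many transitions.** The record ends at $S=\inf\{t:A_t^->T\}$. We put $N=N_S$ and $n=T/\tau$. The counting estimator is $T/N$.
- **One transition.** The record ends at the first entrance time $S_1$ into $\mathcal C_+$.

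Time integrals without limits run over the record. An estimator is set to $1$ whenever its formula is undefined or nonpositive.

### 2.3 Estimators

#### 2.3.1 Many transitions

Let $\alpha=\min(s-2,1)/8$. A *triple* $(x^\circ,\omega^\circ,e^\circ)$ is a candidate for the *exact triple* $(x_*,\omega,e)$. We measure the distance between triples by $|x-x'|/\sqrt\varepsilon+|\omega-\omega'|+|e-e'|$. A triple is *admissible* if it is within $\varepsilon^\alpha$ of the exact one.

**Step 1: locate the saddle.** Cover a fixed neighborhood of $x_*^0$ by a grid of cubes of side $\sqrt\varepsilon$. For each cube occupied for a total time of at least $\varepsilon^{-4\alpha}$, average
$$dV_t+\eta V_t\,dt+\nabla\widetilde U(X_t)\,dt$$
over the first $\varepsilon^{-4\alpha}$ time units spent there.

Choose $\widetilde U$ so that all these averages have norm at most $\varepsilon^{1/2+2\alpha}\Lambda$. For measurability, take the first such element of a fixed countable subset of $\mathcal U_s(\rho,L)$ that is dense for local $C^1$ convergence. Round its exact triple to a fixed maximal $\varepsilon^\alpha/2$-separated set of triples. This gives $(x^\circ,\omega^\circ,e^\circ)$, and (2) gives $\kappa^\circ$ and $\varsigma^\circ$.

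**Step 2: regress on the position.** Let $Q=\{x:|x-x^\circ|_\infty\le\sqrt{\varepsilon\log\Lambda}\}$, and define
$$G_t^Q=\mathbf 1\{I_t=-,\ X_t\in Q\}\,\frac{\sqrt{2\eta}\,\kappa^\circ}{\varsigma^\circ}\,\varphi\!\left(\frac{e^\circ\cdot\big(\omega^\circ(X_t-x^\circ)+\kappa^\circ V_t\big)}{\varsigma^\circ\sqrt\varepsilon}\right).$$
Let $M$ be the largest power of two with $M^d\le\sqrt N\exp(-\sqrt\Lambda)$, and split $Q$ into $M^d$ equal cubes. Let $\mathcal P$ consist of the functions that vanish outside $Q$ and are polynomials of degree at most $\lceil s\rceil-2$ on each cube. Let $\widehat\psi\in\mathcal P$ minimize $\int(G_t^Q-\widehat\psi(X_t))^2dt$.

**Step 3: correct the count.** Set
$$\widehat N=N-\frac1\sigma\int\big(G_t^Q-\widehat\psi(X_t)\big)\,e^\circ\cdot(dV_t+\eta V_t\,dt),\qquad \widehat\tau=\frac{T}{\widehat N}. \tag{3}$$
For each deterministic triple and $M$, the integrals of $G^Q$ and of the basis functions of $\mathcal P$ are Itô integrals. The random choices and the coefficients of $\widehat\psi$ are substituted afterward.

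#### 2.3.2 One transition

Here $d=1$ and $m_-<x_*<m_+$. Fix $r>0$ so that $U_0''<0$ on $[x_*^0-2r,x_*^0+2r]$ and no point of a core has its position in this interval. We take $\rho$ small enough that $U''\le-c$ there and $|x_*-x_*^0|\le r/8$.

Put $x_j=x_*^0-r/4+j\sqrt\varepsilon$ for $j\ge0$. Let $a_j(t)$ indicate that $X_t\in(x_j,x_{j+1})$ and that the path last entered this cell through $x_j$. Let $N^{(j)}$ count the complete left-to-right passages through the cell. Define
$$E_j=-\int a_j(t)V_t\,(dV_t+\eta V_t\,dt),\qquad \hat\jmath=\min\{j:E_j<0\}.$$
We estimate the rise $U_*-U(x_0)$ and the density of the position at $x_0$ by
$$\widehat R=\sum_{j=0}^{\hat\jmath-2}\frac{E_j}{N^{(j)}}+\sup_{t\le S_1}\Big(-\int_0^t\mathbf 1\{x_{\hat\jmath-1}<X_u<x_{\hat\jmath+1}\}V_u\,(dV_u+\eta V_u\,du)\Big),$$
$$\widehat p=\frac1{\varepsilon^2S_1}\int\mathbf 1\{x_0\le X_t\le x_0+\varepsilon^2\}\,dt.$$
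The estimator is
$$\widehat\tau_1=\sqrt{2\pi/\varepsilon}\;\widehat p^{\,-1}\exp(\widehat R/\varepsilon). \tag{4}$$

## 3 Main results

Define
$$\mathcal V(\kappa)=(1-\kappa^2)\Big(\frac12+\frac1\pi\arcsin\frac{1+\kappa^2}{2}\Big).$$

**Theorem 3.1 (Many transitions).** *Assume (A1)–(A2), and fix $d\ge1$, $\eta>0$, $s>2$ and $L>0$. Let $\varepsilon\to0$, with $U\in\mathcal U_s(\rho,L)$ and $n\ge\varepsilon^{2-s}$.*

*(i) The counting estimator satisfies $\sqrt n\,\log\dfrac{T/N}{\tau}\xrightarrow{d}\mathcal N(0,1)$.*

*(ii) Suppose that, for some fixed $c_0>0$,*
$$\varepsilon^{s-2}\,n^{1-(s-1)/d}\le\varepsilon^{c_0}. \tag{5}$$
*Then*
$$\sqrt{\frac{n}{\mathcal V(\kappa)}}\,\log\frac{\widehat\tau}{\tau}\xrightarrow{d}\mathcal N(0,1).$$

*(iii) Suppose that $U\in\mathcal U_s(\rho/2,L/2)$ and $n\varepsilon^{s-2}\to\infty$. For every $\delta>0$ and every bounded, continuous, nondecreasing $\ell:[0,\infty)\to[0,\infty)$,*
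$$\liminf_{\varepsilon\to0}\ \inf_{\widetilde\tau}\ \sup_{\substack{U'\in\mathcal U_s(\rho,L)\\ \|U'-U\|_\infty\le\delta\varepsilon}}\mathbb E_{U'}\,\ell\left(\sqrt{\frac{n}{\mathcal V(\kappa)}}\,\Big|\log\frac{\widetilde\tau}{\tau(U')}\Big|\right)\ge\int\ell(|z|)\varphi(z)\,dz,$$
*where the infimum is over all estimators based on the record.*

Condition (5) holds for all these $n$ when $s\ge d+1$, and hence always when $d=1$. In every dimension, it holds for $n\le\varepsilon^{(2-s)(1+1/d)}$.

Part (ii) allows arbitrary sequences of potentials, so the convergence is uniform. Over the neighborhood in (iii), interpolation and Lemma 5.3(b) show that $\kappa$ changes by $o(1)$ and $n$ by a factor of at most $e^{2\delta+o(1)}$. Thus, under (5), $\widehat\tau$ attains the lower bound as $\delta\downarrow0$.

**Remark 1.** Compare (1) with the massless equation $\eta\,dX=-\nabla U\,dt+\sigma\,dW$. By (2) and the Eyring–Kramers formulas, the massless particle would make about $n_0=n/(1-\kappa^2)$ transitions in the same design. The bound $\mathcal V/n$ lies between $2/(3n_0)$ and $1/n_0$. Inertia can thus suppress almost all transitions while removing at most one third of the information about $\log\tau$.

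Since $\mathcal V\sim\eta/\omega$ as $\eta/\omega\to0$, one may suspect that a single transition suffices at weak friction. Theorem 3.1 does not cover that regime. The next theorem establishes it in dimension one.

**Theorem 3.2 (One transition).** *Assume (A1)–(A2) and $d=1$. Let $\varepsilon\to0$ and $\eta\to0$, with $\eta\ge\varepsilon\Lambda^2$.*

*(i) Uniformly over $U\in\mathcal U_2(\rho)$, we have $\log(\widehat\tau_1/\tau)=O_{\mathbb P}(\sqrt\eta)$.*

*(ii) There is $c>0$ such that*
$$\liminf\ \inf_{\widetilde\tau}\ \sup_{U\in\mathcal U_2(\rho)}\mathbb P_U\big(|\log(\widetilde\tau/\tau(U))|\ge c\sqrt\eta\big)\ge\frac14,$$
*where the infimum is over all estimators based on the record up to $S_1$.*

## 4 Illustration with the Kramers oscillator

Counting needs $1/\mathcal V$ times as many transitions as (3) to reach the same asymptotic precision. For the Kramers oscillator, $\omega=\sqrt a$, and the gains are as follows.

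| $\eta/\omega$ | $\to\infty$ | 10 | 1 | 0.1 | 0.01 |
|---|---|---|---|---|---|
| $1/\mathcal V$ | 1.50 | 1.51 | 2.18 | 11.7 | 104 |

The ice core estimates of Pilipovic et al. (2024), $\eta=62.5$ and $a=296.7$, give $\kappa=0.26$ and $\mathcal V=0.63$. About 25,000 years in one state, with $\tau\approx4{,}000$ years, correspond to $n\approx6.3$. Our formulas then give standard errors for $\log\tau$ of 0.40 by counting and 0.32 at best. Their parametric interval corresponds to about 0.12.

This record is far from our asymptotic regime, so the comparison is only indicative. It suggests that much of the reported precision comes from assuming a symmetric quartic potential.

## 5 Technical results

### 5.1 Stationarity identities

We also write $\pi$ for the stationary law of $(X,V,I)$. Put $\pi_\pm=\pi(I=\pm)$ and $\mathbf 1_\pm=\mathbf 1\{I=\pm\}$.

Outside the cores, $H\ge\max U(m_\pm)+c$. Hence $\pi(\cdot\mid I=\pm)$ is within $e^{-c/\varepsilon}$ of $\pi(\cdot\mid\mathcal C_\pm)$ in total variation, and $H$ has bounded moments under these laws.

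Let $q(x,v)$ be the probability of entering $\mathcal C_+$ before $\mathcal C_-$. The stationary process is invariant under time reversal combined with $v\mapsto-v$. Therefore
$$\pi(I=-\mid x,v)=1-q(x,-v). \tag{6}$$

Let $k=\lim N_t/t$, so that $\tau=\pi_-/k$. Consider a smooth bounded function $u$ with bounded derivatives and integrable $\mathcal Lu$, equal to $0$ on $\mathcal C_-$ and $1$ on $\mathcal C_+$. It increases by one over each complete sojourn in state $-$. Itô's formula and the ergodic theorem give
$$k=\pi(\mathbf 1_-\mathcal Lu),\qquad\text{and}\qquad k=\int v\cdot\nabla u(x)\,q(x,v)\,d\pi\quad\text{if }u=u(x). \tag{7}$$
The second form uses (6).

We also use the time-change theorem for stationary flows (Totoki, 1966; Geman and Horowitz, 1973). It states that shifts by the inverse of a continuous increasing additive functional preserve its Palm measure. The Palm measure of $A^-$ is $\mathbb P$. Thus $(X_S,V_S,I_S)$ has the same law as $(X_0,V_0,I_0)$. By the ergodic theorem, every increasing additive functional $Y$ then satisfies
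$$\mathbb E\,Y_S=(T/\pi_-)\,\mathbb E_\pi Y_1. \tag{8}$$
In particular, the mean occupation measure of the record is $\mu=T\pi/\pi_-=n\pi/k$.

### 5.2 Reaction coordinate and Lyapunov functions

Let $\mathsf d(x)$ be the distance to the critical set of $U$, capped at one. Let $\mathsf d_*(x)=\min(1,|x-x_*|)$.

**Lemma 5.1.** *Each admissible triple determines a smooth function $\vartheta^\circ$ with uniformly bounded derivatives and the following properties. It equals $e^\circ\cdot(x-x^\circ)$ in a fixed neighborhood of $x_*^0$ and equals $1$ outside a fixed compact set. Moreover, $\pm\vartheta^\circ\ge c$ on $\mathcal C_\pm$, and*
$$U-U_*\ge c\,\mathsf d_*^2-C(\vartheta^\circ)^2-C\varepsilon. \tag{9}$$
*For the exact triple, whose function we denote by $\vartheta$, the last term can be omitted.*

For an admissible triple, set
$$y=\frac{\omega^\circ\vartheta^\circ(x)}{\sqrt\varepsilon},\qquad w=\frac{e^\circ\cdot v}{\sqrt\varepsilon},\qquad \xi=y+\kappa^\circ w,\qquad q_0=\Phi(\xi/\varsigma^\circ),\qquad B_t=e^\circ\cdot W_t.$$
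We omit the superscript on $\omega,\kappa,\varsigma$ in formulas involving these coordinates. The linearized dynamics are
$$dy=\omega w\,dt,\qquad dw=(\omega y-\eta w)\,dt+\sqrt{2\eta}\,dB. \tag{10}$$
Under (10), $d\xi=\kappa\omega\xi\,dt+\kappa\sqrt{2\eta}\,dB$, so Kramers' function $q_0$ is harmonic. Expanding the squares gives
$$\varphi(\xi/\varsigma)\,e^{(y^2-w^2)/2}=\varphi\big((w+\kappa y)/\varsigma\big). \tag{11}$$

**Lemma 5.2.** *(a) Let $U\in\mathcal U_2(\rho)$ and let $\eta$ be bounded above. There is a bounded field $\mathsf b$, equal to $\nabla U$ on a large ball, such that $\Psi_0=H+\beta\eta\,\mathsf b(x)\cdot v$ satisfies, for small fixed $\beta>0$,*
$$\mathcal L\Psi_0\le\eta\big(d\varepsilon-c(|v|^2+\mathsf d^2)\big),\qquad|\nabla_v\Psi_0|^2\le C(|v|^2+\mathsf d^2).$$

*(b) Let $\eta$ be fixed and $U\in\mathcal U_s(\rho,L)$. There are a constant $\theta>0$, balls $\mathcal K_\pm$ of radius $C\sqrt\varepsilon$ around $(m_\pm,0)$, and functions $Z=(\Psi_0-U_*)/\varepsilon+O(1)$ and $0\le F\le C(\Lambda+H)$ such that, with $\mathcal K=\mathcal K_-\cup\mathcal K_+$,*
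$$\mathcal Le^{\theta Z}\le(-c+C\mathbf 1_{\mathcal K})e^{\theta Z},\qquad\mathcal LF\le-c(1+|v|^2)+C\mathbf 1_{\mathcal K}.$$
*Furthermore, $Z\ge-C$ on $\{\vartheta=0\}$ and $Z\le-c/\varepsilon$ on the cores.*

### 5.3 Occupation times and the transition count

In this subsection, $\eta$ is fixed, $U\in\mathcal U_s(\rho,L)$, and the triple is deterministic and admissible. Put $z=(x-x_*)/\sqrt\varepsilon$.

**Lemma 5.3.** *(a) We have $q-q_0\to0$ uniformly on sets where $z$ and $v/\sqrt\varepsilon$ are bounded.*

*(b) The Eyring–Kramers law holds uniformly:*
$$\tau=(1+o(1))\,\frac{2\pi}{\kappa\omega}\sqrt{\frac{|\det\nabla^2U(x_*)|}{\det\nabla^2U(m_-)}}\;e^{(U_*-U(m_-))/\varepsilon}.$$

*(c) Under $\mu$, the density of $z$ is comparable to $ne^{(U_*-U(x))/\varepsilon}$. For a large constant $C_1$, the part of the slab $\{|y|\le\Lambda+1\}$ with $|z|>C_1\Lambda$ has mass at most $ne^{-\Lambda^2}$. On the rest of the slab, the $(x,v)$-marginal of $\mu$ is $1+o(1)$ times the product of*
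$$\frac n{\kappa\omega}\,e^{(y^2-w^2)/2}\,dy\,dw$$
*and a Gaussian probability law in the remaining scaled coordinates.*

**Lemma 5.4.** *Let $i\in\{-,+\}$ and $|g(x,v)|\le\gamma(1+|v|^2)$. Put*
$$Y_t=\int_0^t\mathbf 1_i\,\big(g-\pi(g\mid I=i)\big)\,du,\qquad\mu_g=\mu\big(\mathbf 1_i|g|(1+H)\big).$$
*Then $\mathbb EY_S^2\le C\gamma\Lambda(\mu_g+\gamma\Lambda)$ and $\mathbb E|Y_S|\le C\sqrt{\gamma\Lambda\mu_g}$.*

Let $\chi$ be a smooth cutoff with bounded derivatives, equal to one on $[-\Lambda,\Lambda]$ and zero outside $[-\Lambda-1,\Lambda+1]$. Define
$$G=\mathbf 1_-\sqrt{2\eta}\,\chi(y)\,\partial_wq_0 .$$
Then $G^Q=G\mathbf 1_Q$.

**Proposition 5.5.** *If $n\to\infty$, then*
$$N-n=\int G\,dB+o_{\mathbb P}(\sqrt n),\qquad\mu(G^2)=n(1+o(1)). \tag{12}$$
*Moreover, there is a random variable $\Xi=O_{\mathbb P}(n^{-1/2})$ such that every function $g(x,v,I)$ bounded by $\gamma$ satisfies*
$$\int g\,dt=\mu(g)+\Xi\,\mu(\mathbf 1_+g)+\Delta(g),\qquad\mathbb E\Delta(g)^2\le C\gamma\Lambda\big(\mu(|g|(1+H))+\gamma\Lambda\big). \tag{13}$$

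### 5.4 Weak friction

In this subsection, we assume the setting of Theorem 3.2. Let $j_*$ be the index with $x_*\in[x_{j_*},x_{j_*+1})$. Define the scaled depth and the waiting time of transition state theory by
$$D(x)=\frac{U_*-U(x)}\varepsilon,\qquad\tau_0=\sqrt{2\pi/\varepsilon}\int_{-\infty}^{x_*}e^{D(x)}dx.$$

**Lemma 5.6.** *Start from $(x,v)$ with $|x-x_*|\le r/2$, $(x-x_*)v\ge0$ and $\eta^{1/3}\le|v|/\sqrt\varepsilon\le\sqrt{2\Lambda}$. With probability $1-O(\eta)$, both of the following occur.*

*(a) The process enters the core in the direction of $v$ within time $\varepsilon^{-4}$, before its position returns to $x$.*

*(b) During $(0,1/\eta]$, the position moves at least $\sqrt\varepsilon$ away from $x$, does not return to $x$, and stays in $\{U<U_*+1\}$.*

**Proposition 5.7.** *The following statements hold uniformly over $\mathcal U_2(\rho)$.*

*(a) $\tau=\tau_0(1+O(\eta^{2/3}))$.*

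*(b) $\limsup\mathbb P(S_1>K\tau_0)\le C/K$ for every $K\ge1$.*

*(c) $\widehat p=\sqrt{2\pi/\varepsilon}\;\tau_0^{-1}e^{D(x_0)}(1+O_{\mathbb P}(\varepsilon))$.*

*(d) $\max_{0\le j\le j_*+1}e^{D(x_{j+1})}/N^{(j)}=O_{\mathbb P}(1)$.*

## 6 Discussion

The unbounded gain uses the structure of (1), in which the unknown force depends only on the position. At weak friction, the velocity near the saddle largely decides whether an attempt succeeds. Most of the randomness in the count is therefore orthogonal to all perturbations of the potential, and (3) removes it.

The results have three main limitations.

First, the estimators use a continuous record, with $\varepsilon$ and $\eta$ known. The lower bounds also apply to discretely sampled positions, but we have not determined the sampling step needed to attain them.

Second, for $s<d+1$, we do not know whether the bound can be attained uniformly when (5) fails. We also make no optimality claim in Theorem 3.1 when $n\varepsilon^{s-2}$ stays bounded.

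Third, Theorem 3.2 is one-dimensional and stops a logarithmic factor above Kramers' turnover region $\eta\asymp\varepsilon$. In that region, repeated barrier crossings matter, and our approximation of $\tau$ by $\tau_0$ is no longer available.

## 7 Conclusion

Under the assumptions of Theorem 3.1, we have determined how much a nonparametric second-order model adds to a count of transitions. The answer is an explicit function of the transmission coefficient. The gain is modest at strong friction and grows like $\omega/\eta$ at weak friction. In the one-dimensional regime of Theorem 3.2, the path leading to a single transition determines the mean waiting time with vanishing relative error.

## A Appendix

### A.1 Proofs of results from Section 5

**Proof of Lemma 5.1.** Let $\mathsf B\subset\mathsf B'$ be small concentric open balls around $x_*^0$, away from the cores. By Taylor's formula,
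$$\pm e^\circ\cdot(x-x^\circ)\ge c\quad\text{on }\overline{\mathcal W}_\pm\cap(\mathsf B'\setminus\mathsf B)$$
when $\rho$ and $\varepsilon$ are small.

The compact sets $\overline{\mathcal W}_\pm\setminus\mathsf B$ are disjoint. Choose a smooth $\vartheta_1$ equal to $\pm1$ near them and to $1$ outside a compact set. Let $\zeta$ be a cutoff equal to one on $\mathsf B$ and supported in $\mathsf B'$. Set
$$\vartheta^\circ(x)=\zeta(x)\,e^\circ\cdot(x-x^\circ)+(1-\zeta(x))\vartheta_1(x).$$
By compactness, for small $\rho$, every point outside $\mathsf B$ satisfies $|\vartheta^\circ|\ge c$ or $U-U_*\ge c$. Since $U$ is bounded below, (9) follows there.

Inside $\mathsf B$, we have $\nabla^2U+Cee^\top\ge c\,\mathrm{Id}$, which proves the claim for $\vartheta$. The bound $|\vartheta^\circ-\vartheta|\le C\varepsilon^\alpha(\sqrt\varepsilon+\mathsf d_*)$ extends it to admissible triples. ∎

**Proof of Lemma 5.2.** (a) Let $\mathsf b$ interpolate between $\nabla U$ on a large ball and $x/|x|$ outside a larger ball. By (A1)–(A2),
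$$|\mathsf b|\le C\mathsf d,\qquad |D\mathsf b|\le C,\qquad \mathsf b\cdot\nabla U\ge c\,\mathsf d^2.$$
The claim follows from Young's inequality and
$$\mathcal L\Psi_0=d\eta\varepsilon-\eta|v|^2+\beta\eta\,\big(v\cdot D\mathsf b\,v-\mathsf b\cdot\nabla U-\eta\,\mathsf b\cdot v\big).$$

(b) Decrease $\beta$ so that $\Psi_0\le U_*-c$ on the cores and, by (9), $\Psi_0\ge U_*$ on $\{\vartheta=0\}$. It remains to make the drift negative at the saddle.

Use the exact triple. Put $\langle\xi\rangle=\sqrt{1+\xi^2}$ and $\mathsf z=(x-x_*,v)/\sqrt\varepsilon$. The linearized generator $\mathcal L_0$ satisfies
$$\mathcal L_0\langle\xi\rangle=\kappa\omega\xi^2\langle\xi\rangle^{-1}+\eta\kappa^2\langle\xi\rangle^{-3}\ge c_1>0.$$
Let $\zeta$ be a cutoff equal to one on the unit ball and zero outside the ball of radius two. Define
$$\Psi=\Psi_0-\varepsilon c_1^{-1}(d\eta+2)\langle\xi\rangle\zeta(\mathsf z/R),\qquad Z=(\Psi-U_*)/\varepsilon.$$
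In scaled coordinates, the coefficients of $\mathcal L-\mathcal L_0$ vanish locally uniformly. Thus $\mathcal L\Psi/\varepsilon\le-1-c|\mathsf z|^2$ on $|\mathsf z|\le R$. On $R\le|\mathsf z|\le2R$, the correction contributes at most $CR$, which $-c|\mathsf z|^2$ absorbs for large fixed $R$. Together with (a), this gives
$$\mathcal L\Psi\le-c\Gamma+C\varepsilon\mathbf 1_{\mathcal K},\qquad|\nabla_v\Psi|^2\le C\Gamma,\qquad\text{where }\Gamma=\varepsilon+|v|^2+\mathsf d^2.$$
The inequality for $e^{\theta Z}$ follows for small $\theta$.

Finally, let $F=f(\Psi)$, where $f(\inf\Psi)=0$ and
$$f'(t)=1+\sum_{x\in\{m_-,x_*,m_+\}}\big(C_2^2\varepsilon^2+(t-U(x))^2\big)^{-1/2}.$$
Then $F\le C(\Lambda+H)$, $\varepsilon f'\le C$ and $|f''|\le f'/(C_2\varepsilon)$. For large $C_2$, it follows that
$$\mathcal LF\le-cf'(\Psi)\Gamma+C\mathbf 1_{\mathcal K}.$$
Near each point $(x,0)$ with $x$ critical, $|\Psi-U(x)|\le C\Gamma$, so $f'(\Psi)\Gamma\ge c$. Elsewhere, $\Gamma\ge c(1+|v|^2)$ and $f'\ge1$. ∎

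**Proof of Lemma 5.3.** (a) It suffices to consider the exact triple. At the starting points in question, $Z\le C$. The process $e^{\theta Z_t+ct}$ is a supermartingale until a core is entered. Hence the probability of visiting $\{\vartheta=0\}$ after time $t$, but before entering a core, is at most $Ce^{-ct}$.

On each fixed time interval, the scaled process converges to its linearization, and the probability of reaching a core tends to zero. Therefore
$$q=\mathbb P^{\rm lin}(y_t>0)+O(e^{-ct})+o(1).$$
Under (10), $w-\kappa y$ is a stable Ornstein–Uhlenbeck process, and $e^{-\kappa\omega t}\xi_t$ converges to a $\mathcal N(\xi_0,\varsigma^2)$ variable. Since $(1+\kappa^2)y=\xi-\kappa(w-\kappa y)$, letting $t\to\infty$ proves (a).

(b) In (7), take $u$ to be a smooth function of $y$ that increases from zero to one on $[-1,1]$. Integration by parts and (11) give, for every $y$,
$$\int w\,q_0(y,w)\,e^{(y^2-w^2)/2}dw=\kappa.$$
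Apply (a) and dominated convergence, with the domination supplied by (9). Writing $\mathcal Z=\int e^{-H/\varepsilon}$, we obtain
$$k=(1+o(1))\,\frac{\varepsilon\kappa\omega\,(2\pi\varepsilon)^{d-1}e^{-U_*/\varepsilon}}{\mathcal Z\sqrt{|\det\nabla^2U(x_*)|}}.$$
Laplace's method gives
$$\pi_-=(1+o(1))\frac{(2\pi\varepsilon)^de^{-U(m_-)/\varepsilon}}{\mathcal Z\sqrt{\det\nabla^2U(m_-)}}.$$
Their ratio proves (b).

(c) Insert the expression for $k$ into $\mu=n\pi/k$. The Hessians in the class are uniformly $8\alpha$-Hölder on compact sets. Thus, on $|z|\le C_1\Lambda$, replacing $(U-U_*)/\varepsilon$ by its quadratic part changes it by $o(1)$. The same is true when exact coordinates are replaced by admissible ones.

On the rest of the slab, (9) gives $U-U_*\ge(cC_1^2-C)\varepsilon\Lambda^2$. The slab is bounded in $x$, so its mass there is as stated for large $C_1$. ∎

**Proof of Lemma 5.4.** We solve the Poisson equation using returns to the bottom of well $i$. Attach a clock that rings at rate $\mathbf 1_{\mathcal K_i}(X_t,V_t)$, at times $R_1<R_2<\cdots$. Then $\mathbb E\int_0^{R_1}\mathbf 1_{\mathcal K_i}dt=1$.

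Apply Dynkin's formula to $F$, stopping at $R_1$ or on entering the other core. It bounds the mean of $\int(1+|V|^2)dt$ up to that time by $C(\Lambda+H)$. For a start in $\mathcal C_i$, Dynkin's formula for $e^{\theta Z}$ shows that $\{\vartheta=0\}$ is reached before $R_1$ with probability at most $e^{-c/\varepsilon}$. Summing over successive returns to $\mathcal C_i$, we get, from any initial point and state,
$$\mathbb E\int_0^{R_1}\mathbf 1_i(1+|V_t|^2)\,dt\le C(\Lambda+H). \tag{14}$$

Let $\mathsf P$ be the transition kernel to the first ring. For a start in $\mathcal K_i$, it dominates
$$\exp(-2)\int_1^2\mathbb P\big((X_t,V_t)\in\cdot\cap\mathcal K_i\big)dt.$$
By a localized Girsanov argument, the scaled process on $[0,2]$ is within $o(1)$ in total variation of its linearization at $(m_i,0)$. The Gaussian transition densities of that linearization are bounded below on the scaled ball for $1\le t\le2$. Hence any two rows of $\mathsf P$ on $\mathcal K_i$ have total variation distance at most $1-c$. Let $\nu$ be its invariant law.

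Put $b(x,v,I)=\mathbb E_{x,v,I}Y_{R_1}$. By (14), $|b|\le C\gamma(\Lambda+H)$. Since $Y_t/t\to0$ and $R_j/j\to1/\pi(\mathcal K_i)$, the ergodic theorem gives $\nu(b)=0$. Consequently, $h=\sum_{j\ge0}\mathsf P^jb$ converges and satisfies
$$|h|\le C\gamma(\Lambda+H),\qquad h=b+\mathsf Ph.$$

Write $h_t=h(X_t,V_t,I_t)$. The sequence $Y_{R_j}+h_{R_j}$ is a martingale. Stop it at the first ring after a bounded stopping time; the index of that ring has finite mean. The strong Markov property and the memoryless clock then show that $\mathsf M_t=Y_t+h_t-h_0$ is a martingale.

Let $\widetilde g$ be the integrand of $Y$. Under stationarity,
$$t\,\mathbb E_\pi\mathsf M_1^2=\mathbb E_\pi\mathsf M_t^2=\mathbb E_\pi Y_t^2+2\mathbb E_\pi[Y_th_t].$$
Divide by $t$ and let $t\downarrow0$, using $h_t\to h_0$ in $L^2$. This yields
$$\mathbb E_\pi\mathsf M_1^2=2\pi(\widetilde gh)\le C\gamma\Lambda\,\pi\big(\mathbf 1_i|g|(1+H)\big).$$
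Applying (8) to the bracket of $\mathsf M$ gives $\mathbb E\mathsf M_S^2\le C\gamma\Lambda\mu_g$. Also, $\mathbb Eh_S^2=\mathbb Eh_0^2\le C\gamma^2\Lambda^2$. This proves the first bound.

The second bound follows from the first if $\mu_g\ge\gamma\Lambda$. Otherwise, it follows from $\mathbb E|Y_S|\le2\mu_g$. ∎

**Proof of Proposition 5.5.** Let $u=\chi(y)q_0+(1-\chi(y))\mathbf 1\{y>0\}$. This function is smooth and equals zero on $\mathcal C_-$ and one on $\mathcal C_+$. Itô's formula over the sojourns in state $-$ gives
$$N=\int\mathbf 1_-\mathcal Lu\,dt+\int G\,dB+O(1).$$
By (7), the first integral has mean $n$.

The function $\mathcal Lu$ vanishes outside the slab and is bounded by $C\varepsilon^{-1/2}(1+|v|)$. On $|z|\le C_1\Lambda$, harmonicity of $q_0$ gives
$$\mathcal Lu=-\mathsf e(x)\chi\,\partial_wq_0+\omega w\chi'(y)\big(q_0-\mathbf 1\{y>0\}\big),$$
where $\mathsf e=e^\circ\cdot\nabla U/\sqrt\varepsilon+\omega y=O(\varepsilon^\alpha\Lambda^2)$. We split $\mathcal Lu$ into three pieces and bound their constants in Lemma 5.4, using (11) and Lemma 5.3(c).

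- The first displayed term has $\gamma\le C\varepsilon^\alpha\Lambda^2$ and $\mu_g\le Cn\varepsilon^\alpha\Lambda^3$.
- Restrict the second term to $|w|\le\kappa^{-1/2}|y|$. On its support, $\xi$ has the sign of $y$ and $|\xi|\ge c\Lambda$. Thus $|q_0-\mathbf 1\{y>0\}|\le\varphi(\xi/\varsigma)$, which gives $\gamma\le e^{-c\Lambda^2}$ and $\mu_g\le Cn\Lambda$.
- On the support of the remainder, either $|z|>C_1\Lambda$ or $|w|>\kappa^{-1/2}|y|\ge\kappa^{-1/2}\Lambda$. Thus $\gamma\le C\varepsilon^{-1/2}$ and $\mu_g\le ne^{-c\Lambda^2}$.

In each case, $\gamma\Lambda\mu_g=o(n)$. This proves the expansion in (12).

By (6), (11), Lemma 5.3 and dominated convergence,
$$\frac{\mu(G^2)}n=\frac{2\eta\kappa}{\omega\varsigma^2}\iint\Phi\Big(\frac{\kappa w-y}\varsigma\Big)\varphi\Big(\frac{y+\kappa w}\varsigma\Big)\varphi\Big(\frac{w+\kappa y}\varsigma\Big)dy\,dw+o(1).$$
The two Gaussian factors form a centered probability density. By symmetry, the integral equals $1/2$. The prefactor equals $2$ by (2), which completes the proof of (12).

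The same argument with $1-u$ in state $+$ gives $N-kA_S^+/\pi_+=O_{\mathbb P}(\sqrt n)$. Hence $A_S^+=(1+\Xi)n\pi_+/k$ with $\Xi=O_{\mathbb P}(n^{-1/2})$. Since $A_S^-=T$, applying Lemma 5.4 in both states proves (13). ∎

**Proof of Lemma 5.6.** By symmetry, take $x\ge x_*$ and $v>0$. Put
$$w_0=\frac v{\sqrt\varepsilon},\qquad \widetilde y_t=\frac{X_t-x}{\sqrt\varepsilon},\qquad\mathsf n_t=\sqrt{2\eta}\int_0^te^{-\eta(t-u)}dW_u,\qquad\widetilde w_t=\frac{V_t}{\sqrt\varepsilon}-\mathsf n_t.$$
While $X_t\in[x,x_*+r]$,
$$\widetilde y\,'=\widetilde w+\mathsf n,\qquad\widetilde w\,'\ge c\widetilde y-\eta\widetilde w.$$
We have $|\mathsf n_t|\le2\sqrt{2\eta}\sup_{u\le t}|W_u|$. Thus, for any fixed $c_2>0$, the bound $|\mathsf n_t|\le c_2w_0(1+t)$ holds for all $t$, except with probability $Ce^{-c\eta^{-1/3}}$.

On this event, compare with the corresponding cooperative linear system. Let $\lambda\ge c$ be its positive eigenvalue. The initial velocity contributes at least $cw_0\min(t,1)e^{\lambda t}$ to $\widetilde y_t$, while the forcing contributes at most $Cc_2w_0\min(t,1)e^{\lambda t}$ in absolute value. For small $c_2$,
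$$\widetilde y_t\ge cw_0\min(t,1)e^{\lambda t}.$$
Therefore $X$ moves a distance $\sqrt\varepsilon$ within time $C\log(1/\eta)$. It reaches $x_*+r$ at a time $t_1\le C\Lambda$, without returning to $x$.

Now let $Z'=(\Psi_0-U(x))/\varepsilon$. By Lemma 5.2(a), for small $\theta$,
$$\mathcal Le^{\theta Z'}\le\eta\big(\theta-c(v^2+\mathsf d^2)/\varepsilon\big)e^{\theta Z'}. \tag{15}$$
Initially $Z'\le\Lambda$, because $U'(x)v\le0$. Along the descent,
$$\int_0^{t_1}(V^2+\mathsf d^2)\,dt\ge2\int_x^{x_*+r}\mathsf d(x')\,dx'\ge c.$$
The exponential supermartingale associated with (15) therefore bounds the expectation of $e^{\theta Z'_{t_1}}$ on our event by $e^{C\Lambda-c\eta/\varepsilon}$.

Put $a=C(1+\eta^2/\varepsilon)$ with $C$ large. Returning to $x$ or reaching $\{U\ge U_*+1\}$ requires $Z'\ge-a$. Outside the cores and on $\{Z'<-a\}$, the quantity $(v^2+\mathsf d^2)/\varepsilon$ is large, so (15) is at most $-c\eta e^{\theta Z'}$. Everywhere, (15) is at most $\theta\eta e^{\theta Z'}$.

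The maximal inequality now bounds the probability of $Z'\ge-a$ after $t_1$, either before entering the core or within time $1/\eta$, by
$$C\exp(\theta a+C\Lambda-c\eta/\varepsilon)\le e^{-c\Lambda^2}.$$
Here we used $\eta\to0$ and $\eta\ge\varepsilon\Lambda^2$. Finally, $Z'\ge-C/\varepsilon$. So the probability of remaining outside the cores with $Z'<-a$ for a further time $\varepsilon^{-3}$ is at most $\exp(C/\varepsilon-c\eta\varepsilon^{-3})$. All the exceptional probabilities are $O(\eta)$. ∎

**Proof of Proposition 5.7.** (a) In (7), let $u$ be increasing and let the support of $u'$ shrink to $x_*$. In this limit, a path with $v\ne0$ either already moves away from $x_*$ or reaches it immediately with the same velocity. Lemma 5.6 thus allows us to replace $q$ by $\mathbf 1\{v>0\}+O(\eta)$ in its velocity range. The other velocities carry a fraction $O(\eta^{2/3}+\varepsilon)$ of the weight $|v|e^{-v^2/(2\varepsilon)}dv$.

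It follows that $k$ equals $1+O(\eta^{2/3})$ times $\sqrt{\varepsilon/(2\pi)}$ times the stationary position density at $x_*$. Since $\pi_-=\pi(x<x_*)(1+O(e^{-c/\varepsilon}))$, this proves (a).

*An auxiliary process.* Fix $x_L<m_-$ with $U(x_L)\ge U_*+1$. Extend $U$ from $[x_L,x_*]$ to a $C^2$ potential $\overline U$ with bounded second derivative and quadratic growth. Choose the extension so that $\overline U'\le-c$ to the left of $x_L$ and $\overline U'\ge c\sqrt\varepsilon$ to the right of $x_*+\sqrt\varepsilon$.

Consider the stationary solution of (1) with potential $\overline U$. Except with probability $e^{-c/\varepsilon}$, it can be coupled to agree with the observed process until the position leaves $(x_L,x_*)$.

We use the following case of Cao, Lu and Wang (2023, Theorem 1). At unit temperature, suppose that a potential has quadratic growth and bounded Hessian and that its Gibbs law satisfies a Poincaré inequality. For $\eta\le1$, the Langevin semigroup then has norm at most $Ce^{-c\eta t}$ on centered $L^2$ functions. The constants depend only on the Hessian bound and the Poincaré constant.

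The scaled potential $\overline U(\sqrt\varepsilon\,\cdot)/\varepsilon$ has bounded second derivative. Outside two intervals of bounded length, it increases away from its minimum with slope bounded below. Its Poincaré constant is therefore bounded, by Muckenhoupt's one-dimensional criterion. By the Markov property, square-integrable functionals of the auxiliary path separated by time $t$ have correlation at most $Ce^{-c\eta t}$.

*Crossings.* Rice's formula gives the intensity of crossings of level $x$ with velocity in $dv$ as $|v|$ times the stationary density at $(x,v)$. For this process, it follows by applying Itô's formula to $u(X)g(V)$ and letting $u$ tend to a step. For $x\in[x_L,x_*]$, upcrossings and downcrossings of the auxiliary process each have intensity
$$\nu(x)=(1+O(e^{-c/\varepsilon}))\,e^{D(x)}/\tau_0.$$
Hence $x_*$ is reached before time $2\delta\tau_0$ with probability at most $C\delta+o(1)$. For fixed $K$, the level $x_L$ is reached before $K\tau_0$ with probability $o(1)$.

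For $x\in[x_0,x_*]$, call a downcrossing *clean* if, during the next $1/\eta$ time units, the position reaches $x-\sqrt\varepsilon$ and does not return to $x$. By Lemma 5.6(b) and the strong Markov property, clean downcrossings have intensity at least $\nu(x)/2$.

Each block of length $1/\eta$ contains at most one clean downcrossing, and its indicator depends only on that block and the next. The correlation bound shows that the variance of the total count is at most $C$ times its mean. Therefore
$$\mathbb P\big(\text{fewer than }t\nu(x)/4\text{ clean downcrossings by time }t\big)\le\frac C{t\nu(x)}. \tag{16}$$

(b) By (16) at $x=x_*$, the saddle is reached before $K\tau_0/2$ except with probability $C/K+o(1)$. By Rice's formula, the probability of an upcrossing before that time with velocity outside the range of Lemma 5.6 is $O(K\eta^{2/3})$. Otherwise, with probability $1-O(\eta)$, the time $S_1$ follows the first crossing within $\varepsilon^{-4}=o(\tau_0)$. This proves (b).

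(c) For $t\ge\delta\tau_0$, the auxiliary occupation time of $[x_0,x_0+\varepsilon^2]$ has mean
$$t\varepsilon^2\sqrt{2\pi/\varepsilon}\;\tau_0^{-1}e^{D(x_0)}(1+O(\varepsilon))\ge e^{c/\varepsilon}.$$
Its variance is at most $C/\eta$ times its mean. Apply Chebyshev's inequality on a time grid of mesh $\varepsilon\tau_0$, and use monotonicity between grid points. With probability tending to one, the relative error is $O(\varepsilon)$ simultaneously for $t\in[\delta\tau_0,K\tau_0]$.

Evaluate this at the first crossing of $x_*$. The additional time up to $S_1$ is negligible. Since $\delta$ and $K$ are arbitrary, (c) follows.

(d) With probability tending to one, $X_0<x_0$. Then $N^{(j)}\ge1$ for all $j\le j_*+1$, and each clean downcrossing of $x_{j+1}$ is preceded by its own complete passage through cell $j$.

Apply (16) with $t=\delta\tau_0$ and $x=x_{j+1}$ for $j<j_*$. Since $D(x_{j+1})\ge c(j_*-j-1)^2$, the exceptional probabilities for $j\le j_*-j_0$ sum to at most $\delta$ when $j_0=j_0(\delta)$ is large. For the remaining cells, $D$ is bounded and $N^{(j)}\ge1$ suffices. ∎

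### A.2 Proofs of results from Section 3

**Proof of Theorem 3.1.** By passing to subsequences, we may assume that the Hessian at the saddle converges.

*Part (i).* Since $n\gg\Lambda$, equations (12) and (13) give $n^{-1}\int G^2dt\to1$ in probability. The central limit theorem for continuous martingales gives $(N-n)/\sqrt n\to\mathcal N(0,1)$, which proves (i).

*The influence function.* We compute the limit of the conditional mean of $G$ given the position. By (6), (11) and Lemma 5.3(a), it is
$$\begin{aligned}\psi(y)&=\sqrt{2\eta}\,\kappa\,\varphi(y)\int\Phi\Big(\frac{\kappa w-y}\varsigma\Big)\frac1\varsigma\varphi\Big(\frac{w+\kappa y}\varsigma\Big)dw\\&=\sqrt{2\eta}\,\kappa\,\varphi(y)\,\Phi(-\mathsf ay),\qquad\text{where }\mathsf a=\sqrt{\frac{1+\kappa^2}{1-\kappa^2}}.\end{aligned}$$
Before the limit, the conditional mean lies between $0$ and $C\varphi(y)$. Hence the convergence also holds in $L^2(\mu/n)$ on the slab.

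By Lemma 5.3(c), the limiting inner product for functions of $y$ is
$$\langle f,g\rangle=\int\frac{f(y)g(y)}{\kappa\omega\,\varphi(y)}\,dy.$$
The orthant probability formula for a bivariate normal vector gives
$$\|\psi\|^2=\frac{2\eta\kappa}\omega\int\Phi(-\mathsf ay)^2\varphi(y)\,dy=2(1-\kappa^2)\Big(\frac14+\frac1{2\pi}\arcsin\frac{\mathsf a^2}{1+\mathsf a^2}\Big)=\mathcal V(\kappa). \tag{17}$$

*Part (ii): the estimated triple.* Cubes within $C\sqrt\varepsilon$ of $x_*$ have mean occupation time of order $n\ge\varepsilon^{-8\alpha}$. By (13), they are all used in Step 1 with probability tending to one.

At $\widetilde U=U$, each average is $\mathcal N(0,\sigma^2\varepsilon^{4\alpha}\mathrm{Id})$, if we continue the path beyond $S$ when necessary. There are polynomially many cubes. Thus, with probability tending to one, $U$ meets all constraints with half the tolerance, and a choice $\widetilde U$ exists.

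For $f=\widetilde U-U$, the cube averages of $\nabla f$ are $O(\varepsilon^{1/2+2\alpha}\Lambda)$. Within $C\sqrt\varepsilon$ of $x_*$,
$$\nabla f(x)=\nabla f(x_*)+\nabla^2f(x_*)(x-x_*)+O(\varepsilon^{1/2+4\alpha}).$$
For large $C$, the occupation barycenters of these cubes include the vertices of a uniformly nondegenerate simplex on the scale $\sqrt\varepsilon$. It follows that
$$|\nabla f(x_*)|/\sqrt\varepsilon+|\nabla^2f(x_*)|=O(\varepsilon^{2\alpha}\Lambda).$$
The rounded triple is therefore admissible.

There are boundedly many admissible grid triples. By (i), $M$ takes one of boundedly many deterministic values with probability tending to one. Following Le Cam's discretization argument, it suffices to prove the same asymptotic expansion for each deterministic choice.

*Part (ii): the regression.* Let $J=\dim\mathcal P$, so that $J\asymp\sqrt n\exp(-\sqrt\Lambda)$. On $Q$, the density of $z$ under $\mu$ lies between $n\Lambda^{-C}$ and $n\Lambda^C$.

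Choose an $L^2(\mu)$-orthonormal basis $P_1,\dots,P_J$ of $\mathcal P$, with each element supported on one cube. Let $\psi_{\mathcal P}$ be the $L^2(\mu)$-projection of $G^Q$ on $\mathcal P$. Equivalence of norms on polynomials gives
$$\|P_a\|_\infty^2\le\Lambda^CJ/n,\qquad\mu(|P_a|)\le\Lambda^C\sqrt{n/J},\qquad\|\psi_{\mathcal P}\|_\infty\le\Lambda^C.$$

The empirical Gram matrix $\mathsf G_{ab}=\int P_aP_b\,dt$ has $O(J)$ nonzero entries. In (13), the matrix multiplying $\Xi$ has operator norm at most one, and $\mathbb E\Delta(P_aP_b)^2\le\Lambda^CJ/n$. Hence
$$\|\mathsf G-\mathrm{Id}\|\le|\Xi|+O_{\mathbb P}(\Lambda^CJ/\sqrt n)=o_{\mathbb P}(1).$$

Next, let $\mathsf r_a=\int P_a(G^Q-\psi_{\mathcal P})\,dt$. The mean terms in (13) vanish. The vector of $\Xi$-terms has norm $O_{\mathbb P}(1)$ by Bessel's inequality, and each $\Delta$-term has second moment at most $\Lambda^C$. Thus $|\mathsf r|=O_{\mathbb P}(\Lambda^C\sqrt J)$.

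The coefficients of $\widehat\psi-\psi_{\mathcal P}$ are $\mathsf G^{-1}\mathsf r$, and the vector $(\int P_a\,dB)_a$ has expected squared norm $J$. By the Cauchy–Schwarz inequality,
$$\int(\widehat\psi-\psi_{\mathcal P})\,dB=O_{\mathbb P}(\Lambda^CJ)=o_{\mathbb P}(\sqrt n). \tag{18}$$

*Part (ii): the unknown force.* With $\mathsf f=e^\circ\cdot\nabla U/\sigma$, equation (1) reads
$$\sigma^{-1}e^\circ\cdot(dV+\eta V\,dt)=dB-\mathsf f(X)\,dt.$$
By Taylor's formula, $\mathsf f$ is within $\Lambda^C\varepsilon^{s/2-1}M^{1-s}$ of an element of $\mathcal P$, uniformly on $Q$. The residual $G^Q-\widehat\psi$ is exactly orthogonal to $\mathcal P$ along the path, and its empirical norm is at most that of $G^Q$. Since $\mu(Q)\le n\Lambda^C$,
$$\frac1{\sqrt n}\Big|\int(G^Q-\widehat\psi)\,\mathsf f\,dt\Big|=O_{\mathbb P}\big(\Lambda^C\sqrt n\,\varepsilon^{s/2-1}M^{1-s}\big)=O_{\mathbb P}\Big(e^{C\sqrt\Lambda}\sqrt{\varepsilon^{s-2}n^{1-(s-1)/d}}\Big).$$
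This tends to zero by (5). Combining it with (3), (12) and (18) gives
$$\widehat N-n=\int(G-G^Q+\psi_{\mathcal P})\,dB+o_{\mathbb P}(\sqrt n).$$

The scaled boxes $Q$ exhaust $\mathbb R^d$, so $\mu((G-G^Q)^2)=o(n)$. The function $\psi_{\mathcal P}$ is also the projection of the conditional mean of $G^Q$ given the position. Since $\psi$ is Lipschitz and $\Lambda^C/M\to0$, we obtain
$$\mu\big((\psi_{\mathcal P}-\mathbf 1_Q\psi(y))^2\big)=o(n).$$
By dominated convergence, replacing the triple by the exact one changes the vector integrand $\mathbf 1_Q\psi(y)e^\circ$ by $o(1)$ in $L^2(\mu/n)$. Every choice therefore has the expansion
$$\widehat N-n=\int\mathbf 1_Q\,\psi(y)\;e\cdot dW+o_{\mathbb P}(\sqrt n),$$
where $Q$ and $y$ now belong to the exact triple. By (13) and (17), the quadratic variation is $n(\mathcal V(\kappa)+o_{\mathbb P}(1))$. The martingale central limit theorem proves (ii).

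*Part (iii).* Use the exact triple of $U$. For a nonzero $g\in C_c^\infty(\mathbb R)$ and fixed $t\in\mathbb R$, define
$$f(x)=-\frac{\sigma\sqrt\varepsilon}\omega\int_{-\infty}^{y(x)}g(y')\,dy',\qquad U_t=U+\frac t{\sqrt n}f.$$
Then $\nabla f=-\sigma g(y)\nabla\vartheta$, $\|f\|_\infty=O(\varepsilon)$ and $\|f\|_{C^2}=O(1)$. The Hölder seminorm of $f$ of order $s$ is $O(\varepsilon^{1-s/2})$. Since $n\varepsilon^{s-2}\to\infty$, the potential $U_t$ eventually belongs to the neighborhood in (iii).

The function $f$ vanishes on $\mathcal C_-$. The initial laws are therefore within $e^{-c/\varepsilon}$ of a common law, by which we may replace them. Girsanov's theorem and (13) give
$$\log\frac{d\mathbb P_{U_t}}{d\mathbb P_U}=\frac t{\sqrt n}\int g(y)\nabla\vartheta\cdot dW-\frac{t^2}2\|g\|^2+o_{\mathbb P}(1).$$
The family is thus locally asymptotically normal with information $\|g\|^2$. In particular, the laws are mutually contiguous.

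It remains to differentiate $\tau$ along this family. Put $n_t=T/\tau(U_t)$. Lemma 5.3(b) gives $n_t/n\to1$. The exact triple of $U$ is admissible for $U_t$, so (12) holds under both laws with the same function $G$. The Brownian motion under $U_t$ is
$$dW-tn^{-1/2}g(y)\nabla\vartheta\,du.$$
Subtract the two versions of (12), using contiguity, and apply (13). This gives
$$\frac{n_t-n}{\sqrt n}=\frac tn\int G\,g(y)\,e\cdot\nabla\vartheta\,du+o_{\mathbb P}(1)=t\langle\psi,g\rangle+o_{\mathbb P}(1).$$
The left side is deterministic. Hence $\sqrt n\log(\tau(U_t)/\tau(U))\to-t\langle\psi,g\rangle$.

We now use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). In a one-dimensional locally asymptotically normal family with information $\mathcal I$, it bounds the risk for a functional with local derivative $\dot\tau$ from below by the risk of a $\mathcal N(0,\dot\tau^2/\mathcal I)$ error. Here that variance is $\langle\psi,g\rangle^2/\|g\|^2$. Letting $g\to\psi$ in the norm $\|\cdot\|$ and using (17) proves (iii). ∎

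**Proof of Theorem 3.2.** The law $\mathbb P$ is bounded by $1/\pi_-$ times the stationary law. Thus, for any interval $\mathcal J$ of length at most $2\sqrt\varepsilon$,
$$\mathbb E\int_0^{K\tau_0}\mathbf 1_{\mathcal J}(X_t)\Big(1+\frac{V_t^2}\varepsilon\Big)dt\le CK\exp\big(\sup_{\mathcal J}D\big). \tag{19}$$

*Part (i).* A visit to cell $j$ that enters and leaves through $x_j$ contributes zero to $\int a_jU'(X)V\,dt$. A complete passage contributes $U(x_{j+1})-U(x_j)$. On the event $X_0<x_0$, it follows that, for $j\le j_*+1$,
$$\frac{E_j}{N^{(j)}}=U(x_{j+1})-U(x_j)-\frac{\mathsf M_j(S_1)}{N^{(j)}},\qquad\text{where }\mathsf M_j(t)=\sigma\int_0^ta_jV\,dW.$$
Since $U''$ is bounded and bounded away from zero near the saddle, $\sup_{[x_j,x_{j+1}]}D\le\frac32D(x_{j+1})+C$. Doob's inequality and (19) give
$$\mathbb E\sup_{t\le K\tau_0}|\mathsf M_j(t)|\le C\varepsilon\sqrt{K\eta}\;e^{3D(x_{j+1})/4}.$$
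The sum of $e^{-D(x_{j+1})/4}$ over these cells is bounded. Proposition 5.7(b) and (d) therefore imply
$$\sum_{j=0}^{j_*+1}\frac{|\mathsf M_j(S_1)|}{N^{(j)}}=O_{\mathbb P}(\varepsilon\sqrt\eta).$$

The true increment is at least $c\varepsilon$ for $j<j_*$, and at most $-c\varepsilon$ for $j=j_*+1$. Since $\eta\to0$, we have $\hat\jmath\in\{j_*,j_*+1\}$ with probability tending to one. In both cases, $x_*\in[x_{\hat\jmath-1},x_{\hat\jmath+1}]$.

For either deterministic value of $\hat\jmath$, the expression inside the supremum in $\widehat R$ equals $U(\overline X_t)-U(x_{\hat\jmath-1})$ plus a martingale. Here $\overline X_t$ is $X_t$ clipped to that interval. By (19) and Proposition 5.7(b), the martingale is $O_{\mathbb P}(\varepsilon\sqrt\eta)$ uniformly up to $S_1$. The path crosses $x_*$, so
$$\widehat R=U_*-U(x_0)+O_{\mathbb P}(\varepsilon\sqrt\eta).$$
Substituting this into (4) and using Proposition 5.7(a) and (c) gives
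$$\log(\widehat\tau_1/\tau)=O_{\mathbb P}(\sqrt\eta+\eta^{2/3}+\varepsilon)=O_{\mathbb P}(\sqrt\eta).$$

*Part (ii).* Take $U\in\mathcal U_2(\rho/2)$. Let $g$ be a smooth function supported in $[-1,1]$ and equal to one near zero. For a fixed $a>0$, put
$$U_1(x)=U(x)+a\varepsilon\sqrt\eta\;g\big((x-x_*)/\sqrt\varepsilon\big).$$
Eventually $U_1\in\mathcal U_2(\rho)$, and its saddle is still $x_*$. By Proposition 5.7(a),
$$\log\frac{\tau(U_1)}{\tau(U)}=a\sqrt\eta+O(\eta^{2/3}).$$

Again, the initial laws are exponentially close to a common law. By Girsanov's theorem and (19), the Kullback–Leibler divergence between the records started from that law and stopped at $S_1\wedge K\tau_0$ is at most $Ca^2K$. Pinsker's inequality and Proposition 5.7(b) bound the total variation distance between the full records by
$$Ca\sqrt K+C/K+o(1).$$
Choose $K$ large and then $a$ small, so that this is at most $1/2$. Every estimator then has logarithmic error at least $a\sqrt\eta/3$ with probability at least $1/4$ under one of the two potentials. ∎
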